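# Entropy Numbers and the Optimal Iterative Solution of Linear Inverse Problems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $G(Tf)+J(f)$, where $T$ is a bounded operator between real Hilbert spaces. The convex discrepancy $G$ and the convex constraint $J$ are used through their proximal (shrinkage) maps. Given a bound $R$ on a minimizer, the standard error estimates after $n$ steps depend on $\|T\|R/n$. We show that $\|T\|$ can be replaced by the entropy number $e_n(T)$.

Suppose that the subgradients of $G$ have a known modulus $\omega$, as for least squares and Lipschitz discrepancies. For $\delta\ge e_n(T)R/n$, our iteration reaches accuracy $10\,\delta\omega(\delta)$ in $O(n)$ steps. It needs no spectral information beyond $\|T\|$ up to a factor two, and it tolerates shrinkage errors of size $\delta\omega(\delta)$. Conversely, for every $T$ with non-closed range and all small $\delta$, no deterministic method that works for all constraints can save more than an absolute factor. For least squares with singular values of order $k^{-s}$, the optimal error is thus of order $n^{-2-2s}$.

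We count applications of $T$, $T^*$ and the proximal maps. Each step also solves two finite-dimensional convex programs exactly.

**Keywords.** Linear inverse problems, generalized shrinkage, entropy numbers, cutting planes, complexity, BV restoration

## 1 Scope of the problem

Suppose that an object $f$ is to be recovered from a noisy version $g$ of $Tf$. If the range of $T$ is not closed, the problem is ill-posed and needs a priori information. Daubechies, Teschke and Vese [DTV06] encode this information in a symmetric closed convex set $C$ and minimize

$$\|g-Tf\|^2+2\alpha\sup_{h\in C}\langle f,h\rangle . \tag{1.1}$$

Following [DDD04] and [CW05], they use the iteration

$$f_{n+1}=(Id-P_{\alpha C})(f_n+T^*g-T^*Tf_n). \tag{1.2}$$

It separates the two ingredients of the problem: the operator enters through $T$ and $T^*$, and the constraint through the projection $P_C$. The authors prove weak convergence. They pursue norm convergence because they want rates and constants that survive refinement of the discretization. Their deblurring experiments run for thousands of steps. This leads to the question studied here: *for a given operator $T$ and a general constraint, how many shrinkage steps are needed?*

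Let $R$ bound the norm of a minimizer. Acceleration reduces the error in (1.1) to $O(\|T\|^2R^2/n^2)$ [BT09]. For Lipschitz discrepancies, primal-dual methods give $O(\|T\|R/n)$ [CP11]. These orders are optimal when the operator is chosen by an adversary [Nem92, OX21]; see [JDR23] for exact constants in composite minimization.

The operator of an inverse problem, however, is fixed and usually compact. Without a constraint, conjugate gradients profit from the decay of its singular values [EHN96, Ch. 7]. Related bounds for quadratic objectives, and for objectives with Lipschitz Hessian, are proved in [LZX+23]. These arguments do not cover a general constraint. Preconditioning does not cover it either, since it requires shrinkage in a different metric.

We answer the question for the more general functional

$$\mathcal F(f)=G(Tf)+J(f), \tag{1.3}$$

with $G$ and $J$ proper, convex and lower semicontinuous. The answer is the number

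$$\mathcal N(\delta)=\min\{n\ge1:\ e_n(T)R/n\le\delta\}, \tag{1.4}$$

where $e_n(T)\le\|T\|$ are the entropy numbers defined in (2.2).

- For arbitrary $G$ and $J$, given bounds on a primal and a dual solution, $O(\mathcal N(\delta))$ steps solve the problem up to a mismatch $\delta$ in the data space and a proportional error in the value (Theorem 3.1).
- If the subgradients of $G$ have a known modulus $\omega$, and $\|T\|$ is known up to a factor two, then $O(\mathcal N(\delta))$ steps give an error of at most $10\,\delta\omega(\delta)$ (Theorem 3.2).
- For each $T$ with non-closed range and all small $\delta$, the latter count is optimal among deterministic methods, up to an absolute factor. This holds already for (1.1), and even if the method knows $T$ completely (Corollary 4.1).

Errors in the shrinkage do not accumulate in our scheme, in contrast with the estimates for accelerated forward-backward methods [VSBV13]. This matters for BV, where $P_C$ can only be approximated.

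Several ingredients are classical. The affine functions of Section 2.2 are the separators of projective splitting [ES08, ACS14], and our stopping test is an accuracy certificate in the sense of [NOR10]. The center of Section 2.3 is a regularized form of the inscribed ellipsoid of [TKE88]; a version with one inequality appears in [CDP08]. Cutting planes have been combined with gradient methods in [BL16, UKKL21]. The preprint [Opt26] interpolates between the two in terms of the dimension, and also uses a regularized determinant. Our lower bound uses the resisting oracles and nested intervals of [NY83], and hidden orthogonal directions as in [WS16].

The new points are the following. Each separator leaves room for an ellipsoid whose shape is determined by $T$ alone. The information in the cuts can be kept when the accuracy is raised, which avoids a logarithmic loss. Finally, a matching hard constraint can be built for any prescribed ill-posed operator.

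Section 2 introduces the step and the center. Section 3 treats first an arbitrary discrepancy and then one with a modulus. Section 4 proves the lower bound, and Section 5 applies the results to image restoration.

## 2 Shrinkage steps and cutting planes

### 2.1 Preliminaries

Throughout, $T:\mathcal H\to\mathcal K$ is a bounded operator between real Hilbert spaces. For $s>0$ let
$$\operatorname{prox}_{sJ}(a)=\arg\min_f\{\tfrac12\|f-a\|^2+sJ(f)\}.$$
We say that $f$ equals $\operatorname{prox}_{sJ}(a)$ *with tolerance* $\eta\ge0$ if $\xi=(a-f)/s$ satisfies

$$J(u)\ge J(f)+\langle\xi,u-f\rangle-\eta\qquad\text{for all }u. \tag{2.1}$$

Tolerance $0$ means exact evaluation.

*Example 1.* For $J_C(f)=\sup_{h\in C}\langle f,h\rangle$ we have $\operatorname{prox}_{sJ_C}(a)=a-sP_C(a/s)$. One projection therefore gives the shrinkage for any step size. For any $h\in C$, the vector $f=a-sh$ has the computable tolerance $J_C(f)-\langle f,h\rangle$. From now on the factor $2\alpha$ in (1.1) is absorbed in $C$.

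A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(2t)\le2\omega(t)$. We say that $G$ *has modulus* $\omega$ if $G$ is finite and
$$\|w-w'\|\le\omega(t)\quad\text{whenever }w\in\partial G(y),\ w'\in\partial G(y'),\ \|y-y'\|\le t .$$

*Example 2.* The discrepancy $\|g-y\|^2$ has modulus $2t$. Every $L$-Lipschitz convex discrepancy has the constant modulus $2L$.

Define the singular numbers by
$$\sigma_k=\sup_{\dim Y=k}\ \min_{x\in Y,\ \|x\|=1}\|Tx\| ,$$
with $\sigma_k=0$ for $k>\dim\mathcal H$, and put

$$e_n(T)=\sup_{k\ge1}\,2^{-n/k}(\sigma_1\cdots\sigma_k)^{1/k}. \tag{2.2}$$

For compact $T$ this is, up to an absolute factor, the least radius of $2^n$ balls covering the image of the unit ball [CS90]. We use only the formula. It shows that $e_n(T)$ is nonincreasing in $n$ and that, for $t>0$,

$$e_n(T)\le t\iff\sum_k\log_2^+(\sigma_k/t)\le n . \tag{2.3}$$

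### 2.2 Reformulation in the product space

We work in $\mathcal Z=\mathcal H\times\mathcal K$, whose second component is the dual variable. Given positive numbers $R,\rho,\delta,N$, set

$$\varepsilon=\rho\delta,\qquad\lambda=\frac{N\delta}R,\qquad s=\frac{R^2}{N\varepsilon},\qquad t=\frac{\rho^2}{N\varepsilon},$$

and define operators on $\mathcal Z$ by

$$M(u,v)=N^{-1/2}(Ru,\rho v),\qquad S(u,v)=(-T^*v,Tu),\qquad B=(Id+\lambda^{-2}S^*S)^{-1/2}.$$

The operator $S$ is skew-adjoint and $S^*S=T^*T\oplus TT^*$. Hence $B$ commutes with $M$. We use $B$ only in the analysis.

A *step* at $c=(x,p)\in\mathcal Z$ computes

$$f=\operatorname{prox}_{sJ}(x-sT^*p),\qquad y=\operatorname{prox}_{G/t}(Tx+p/t),$$

the first with tolerance $\eta$. Then $\xi=(x-f)/s-T^*p$ satisfies (2.1), and $w=p+t(Tx-y)$ lies in $\partial G(y)$. The step returns $f,y,w$ and the function

$$\begin{aligned}\ell(u,v)&=\langle\xi+T^*v,f-u\rangle+\langle w-v,y-Tu\rangle\\&=\langle\xi,f-u\rangle+\langle w,y-Tu\rangle+\langle v,Tf-y\rangle .\end{aligned}$$

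The second line shows that $\ell$ is affine. A step costs two applications each of $T$ and $T^*$, and one of each proximal map.

**Lemma 2.1** *For all $(u,v)\in\mathcal Z$,*

$$\ell(u,v)\ge G(y)+J(f)+\langle v,Tf-y\rangle-\mathcal F(u)-\eta . \tag{2.4}$$

*Moreover,*

$$\varepsilon-\ell(c)\ge\max\{\varepsilon,\ 2\|BM\nabla\ell\|\}. \tag{2.5}$$

*Proof.* Inequality (2.4) is the sum of the subgradient inequalities for $J$ and $G$.

Let $\Delta=M^{-1}(f-x,w-p)$. The first form of $\ell$ gives
$$\ell(c)=-\|f-x\|^2/s-\|w-p\|^2/t=-\varepsilon\|\Delta\|^2 .$$
The second form gives
$$\nabla\ell=\big((f-x)/s-T^*(w-p),\ (w-p)/t+T(f-x)\big).$$
Since $R\rho/N=\varepsilon/\lambda$, this means $M\nabla\ell=\varepsilon(Id+S/\lambda)\Delta$. The operator $B(Id+S/\lambda)$ is an isometry because $S$ is skew-adjoint. Thus $\|BM\nabla\ell\|=\varepsilon\|\Delta\|$, and (2.5) follows from $1+\|\Delta\|^2\ge2\|\Delta\|$. ■

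The lemma places no restriction on $st\|T\|^2=\|T\|^2/\lambda^2$. We shall take $\lambda$ of the order of $e_N(T)$, so the steps can be far longer than those allowed in (1.2).

### 2.3 The center of a system of inequalities

Consider finitely many inequalities $\langle a_i,\gamma\rangle\ge r_i$ for $\gamma\in\mathcal Z$, and assume that they can all be satisfied strictly. Those with $a_i=0$ are ignored. Let $X$ be the span of the $a_i$, and let $\varphi(\tau)=\tau^2-1-2\ln\tau$. The *potential* of the system is

$$\Theta=\min\big\{\|\gamma\|^2+\operatorname{tr}\varphi(E):\ \langle a_i,\gamma\rangle\ge r_i+\|Ea_i\|\ \text{ for all }i\big\}, \tag{2.6}$$

where $\gamma\in X$ and $E$ is a symmetric positive definite operator on $X$.

This finite-dimensional convex program is strictly feasible. Its objective is strictly convex and has compact sublevel sets, so there is a unique solution $(\gamma,E)$. We call $\gamma$ the *center* of the system, and we extend $E$ by the identity on $X^\perp$. The empty system has center $0$ and potential $0$.

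Put $\varphi_0(\tau)=\varphi(\min\{\tau,1\})$. This function is nonincreasing, and

$$0\le\varphi_0\le\varphi,\qquad\varphi_0(\tau/q)\le\varphi_0(\tau)+2\ln q\quad(q\ge1). \tag{2.7}$$

For an inner product norm $|\cdot|$ on $\mathcal Z$ and $k\le\dim\mathcal Z$, write
$$\mu_k(|\cdot|)=\inf_{\dim Y=k}\ \max_{x\in Y,\ \|x\|=1}|x| .$$
The spectral theorem gives

$$\mu_k(\|B\cdot\|)=\big(1+\sigma_{\lceil k/2\rceil}^2/\lambda^2\big)^{-1/2}. \tag{2.8}$$

**Lemma 2.2** *Let $\gamma\in\mathcal Z$ and an inner product norm $|\cdot|$ satisfy $\langle a_i,\gamma\rangle\ge r_i+|a_i|$ for all $i$. Then*
$$\Theta\le\|\gamma\|^2+\sum_k\varphi_0\big(\mu_k(|\cdot|)\big).$$

*Proof.* Project $\gamma$ onto $X$, and write $|x|=\|Ex\|$ on $X$ with $E$ positive definite. The $k$-th smallest eigenvalue of $E$ is at least $\mu_k(|\cdot|)$. Replace all eigenvalues above $1$ by $1$. The resulting pair is feasible in (2.6) and gives the bound. ■

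**Lemma 2.3** *Add to a system with center $\gamma$ the inequality $\langle a,\cdot\rangle\ge\langle a,\gamma\rangle$. If the enlarged system can be satisfied strictly, then the potential increases by at least $1/16$.*

*Proof.* Strict feasibility implies $a\ne0$. Let $(\gamma,E)$ and $(\gamma',E')$ be the old and the new solution. We work on $X+\mathbb Ra$.

The old program has Lagrange multipliers $\nu_i\ge0$, which vanish for inactive constraints. Differentiating its Lagrangian with respect to $\gamma$ and $E^2$ gives
$$2\gamma=\sum\nu_ia_i,\qquad E^{-2}-Id=\sum\nu_i\frac{a_i\otimes a_i}{2\|Ea_i\|}.$$
With $u_i=Ea_i/\|Ea_i\|$ and $\kappa_i=\nu_i\|Ea_i\|/2$, these identities become

$$E\gamma=\sum\kappa_iu_i,\qquad Id-E^2=\sum\kappa_i\,u_i\otimes u_i . \tag{2.9}$$

Write $\gamma'=\gamma+Eh$ and $E'^2=E(Id+W)^2E$, with $Id+W$ symmetric positive definite. For an active constraint, feasibility of the new pair says that $1+\langle u_i,h\rangle\ge\|u_i+Wu_i\|$. Hence
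$$q_i:=\langle u_i,h\rangle-\langle u_i,Wu_i\rangle\ge0 .$$
By (2.9), the increase of the potential equals

$$\begin{aligned}&2\langle E\gamma,h\rangle+\|Eh\|^2+\operatorname{tr}\big(E^2(2W+W^2)\big)-2\operatorname{tr}\ln(Id+W)\\&\qquad=2\sum\kappa_iq_i+\|Eh\|^2+\operatorname{tr}(E^2W^2)+2\operatorname{tr}\big(W-\ln(Id+W)\big).\end{aligned}$$

All four terms on the right are nonnegative. Suppose that their sum is at most $1/16$. Since $x-\ln(1+x)\ge\frac14\min\{x^2,1\}$ for $x>-1$, we obtain
$$\sum\kappa_iq_i\le\tfrac1{32},\qquad\|Eh\|\le\tfrac14,\qquad\|W\|_{HS}\le8^{-1/2}.$$

From (2.9) we also have $\|Eh\|\le\|h\|$, $\sum\kappa_i\langle u_i,h\rangle^2\le\|h\|^2$ and $\sum\kappa_i\|Wu_i\|^2\le\|W\|_{HS}^2$. The Cauchy–Schwarz inequality now yields
$$\|h\|^2=\|Eh\|^2+\sum\kappa_i\langle u_i,h\rangle\big(q_i+\langle u_i,Wu_i\rangle\big)\le\|h\|\big(\tfrac14+\tfrac1{32}+8^{-1/2}\big),$$
so $\|h\|<0.64$.

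On the other hand, with $u=Ea/\|Ea\|$, the new constraint gives
$$\langle u,h\rangle\ge\|u+Wu\|\ge1-8^{-1/2}>0.64 .$$
This is a contradiction. ■

## 3 Solving the inverse problem at the entropy rate

### 3.1 The case of an arbitrary convex discrepancy

Fix $R,\rho,\delta,N$ as in Section 2.2, and a vector $z\in\mathcal K$. Put
$$o=(0,z),\qquad\Omega=\{(u,v):\ \|u\|\le R,\ \|v-z\|\le7\rho\}.$$
Every $\zeta\in\Omega$ satisfies $\|M^{-1}(\zeta-o)\|^2\le50N$.

We keep a list of the functions $\ell_i$ returned by earlier steps, each with a *level* $\beta_i$. A *stage* starts from an inherited list, possibly empty, and repeats the following.

1. Find the center $\gamma$ of the system $\ell_i(o+M\gamma)\ge\beta_i$, whose normals are $a_i=M\nabla\ell_i$. Put $c=o+M\gamma$.
2. Make a step at $c$. Append its function $\ell$ to the list, with level $\ell(c)$.
3. Compute
$$\Gamma=\min_\theta\max_{\zeta\in\Omega}\sum\theta_i\ell_i(\zeta)=\max_{\zeta\in\Omega}\min_i\ell_i(\zeta),$$
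where $\theta$ runs over probability vectors. If $\Gamma\le\varepsilon$, stop and return $(\bar f,\bar y,\bar w)=\sum\theta_i(f_i,y_i,w_i)$ for a minimizing $\theta$.

The two expressions for $\Gamma$ agree by the minimax theorem. The maximum of an affine function on $\Omega$ is explicit, so item 3 is also a finite-dimensional convex program. The sizes of both programs are bounded in terms of the number of steps alone.

Call $\zeta\in\Omega$ a *witness* for the list if, for all $i$,

$$\ell_i(\zeta)-\beta_i\ge\max\{\varepsilon,\ 2\|Ba_i\|\}. \tag{3.1}$$

Call the inherited list *admissible* if it has two properties:

- each inherited $\ell_i$ satisfies (3.1) at every $\zeta$ with $\ell_i(\zeta)\ge-\varepsilon$;
- some $\zeta\in\Omega$ has $\ell_i(\zeta)\ge-\varepsilon$ for all inherited $i$.

The empty list is admissible.

**Lemma 3.1** *In a stage with an admissible inherited list, there is a witness before every step, so the center exists. The potential increases by at least $1/16$ from each step to the next, and it always satisfies*

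$$\Theta\le50N+3\sum_k\log_2^+(\sigma_k/\lambda). \tag{3.2}$$

*Proof.* Admissibility provides a witness before the first step. Before a later step we have $\Gamma>\varepsilon$, so some $\zeta\in\Omega$ satisfies $\ell_i(\zeta)>\varepsilon$ for all $i$. Then (3.1) holds for the inherited functions by admissibility, and for the others by (2.5).

A witness satisfies the system strictly. Lemma 2.3 therefore gives the increase.

For (3.2), apply Lemma 2.2 to $M^{-1}(\zeta-o)$ and the norm $2\|B\cdot\|$. By (2.8), this norm has $\mu_k\ge\min\{1,\lambda/\sigma_{\lceil k/2\rceil}\}$. By (2.7), the sum of the $\varphi_0(\mu_k)$ is at most $4\sum_k\ln^+(\sigma_k/\lambda)$. Finally, $4\ln2<3$. ■

**Theorem 3.1** *Let $G$ and $J$ be proper, convex and lower semicontinuous, let $R,\rho,\delta>0$, and let $N\ge\mathcal N(\delta)$ be an integer. A stage with $z=0$, an empty inherited list and tolerance $\eta$ stops after at most $850N$ steps. Its output satisfies*

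$$G(\bar y)+J(\bar f)+7\rho\|T\bar f-\bar y\|\le\inf_{\|u\|\le R}\mathcal F(u)+\rho\delta+\eta . \tag{3.3}$$

*Proof.* We have $\lambda\ge e_N(T)$, so (2.3) and (3.2) give $\Theta\le53N$. There are thus at most $16\cdot53N+1$ steps. To obtain (3.3), average (2.4) with the weights $\theta_i$, use convexity and $\Gamma\le\rho\delta$, and maximize over $\|v\|\le7\rho$. ■

**Remark** Suppose that $w^*\in\partial G(Tf^*)$ and $-T^*w^*\in\partial J(f^*)$, with $\|f^*\|\le R$ and $\|w^*\|\le\rho$. Then $G(\bar y)+J(\bar f)\ge\min\mathcal F-\rho\|T\bar f-\bar y\|$. For $\eta\le\rho\delta$, inequality (3.3) gives
$$\|T\bar f-\bar y\|\le\delta/3,\qquad G(\bar y)+J(\bar f)\le\min\mathcal F+2\rho\delta .$$
Inequality (3.3) holds whenever the stage stops, whatever $N$ is. One can therefore find a suitable $N$ by doubling.

### 3.2 The case of a discrepancy with a modulus

For least squares, one stage with a fixed $\rho$ gives an error of order $\delta$, whereas we want $\delta^2$. The usual remedy is to restart with shrinking dual radii. Independent restarts, however, would each pay the sum in (3.2) again. We keep the old inequalities in a relaxed form, so that this sum is paid only once.

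**Theorem 3.2** *Let $\frac12\le\|T\|\le1$. Let $J$ be proper, convex and lower semicontinuous, let the convex lower semicontinuous function $G$ have modulus $\omega$, and suppose that $\mathcal F$ has a minimizer $f^*$ with $\|f^*\|\le R$. Given $R$, $\omega$, $\delta>0$ and one element of $\partial G(0)$, the algorithm below returns $\bar f$ with*
$$\mathcal F(\bar f)-\min\mathcal F\le10\,\delta\omega(\delta)$$
*after at most $33000\,\mathcal N(\delta)$ steps. Every proximal map of $J$ may be evaluated with tolerance $\eta=\delta\omega(\delta)$.*

**The algorithm.** Let $m\ge0$ be the least integer with $2^m\delta\ge R$. A *run* with integer parameter $N$ starts from the empty list and performs stages $j=m,m-1,\dots,0$, with parameters
$$\delta_j=2^j\delta,\qquad\rho_j=\omega(\delta_j),\qquad N_j=2^{-j/2}N,\qquad z_j .$$
Here $z_m\in\partial G(0)$, and $z_{j-1}$ is the vector $\bar w$ returned by stage $j$. When stage $j$ ends, the levels of the functions created in it are lowered by $2\varepsilon_j$, and the whole list is passed on. The run returns the vector $\bar f$ of stage $0$.

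We try $N=1,2,4,\dots$, and abandon a run if it has not finished after $4100N$ steps.

All quantities of stage $j$ carry the index $j$. We have $\lambda_j=2^{j/2}\lambda_0$ and $\eta=\varepsilon_0\le\varepsilon_j$. The quantities $\varepsilon_j$ and $\|B_jM_jx\|$ are nondecreasing in $j$. Moreover,

$$\tfrac13Id\le Q_j:=M_{j-1}M_j^{-1}\le Id . \tag{3.4}$$

Since $G$ is finite and lower semicontinuous, it is continuous. Hence there is $w^*\in\partial G(Tf^*)$ with $-T^*w^*\in\partial J(f^*)$. We first check that the stages locate $w^*$.

**Lemma 3.2** *In any run, every stage $j$ that is reached has $\|z_j-w^*\|\le6\rho_j$ and an admissible inherited list. If the stage stops, then*
$$\|\bar w-w^*\|\le3\rho_j,\qquad\mathcal F(\bar f)-\mathcal F(f^*)\le10\varepsilon_j .$$

*Proof.* Introduce the nonnegative convex functions
$$D_J(f)=J(f)-J(f^*)+\langle T^*w^*,f-f^*\rangle,\qquad D_G(y)=G(y)-G(Tf^*)-\langle w^*,y-Tf^*\rangle .$$
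Then $\mathcal F(f)-\mathcal F(f^*)=D_J(f)+D_G(Tf)$, and (2.4) becomes

$$\ell_i(f^*,v)\ge D_J(f_i)+D_G(y_i)+\langle v-w^*,Tf_i-y_i\rangle-\eta . \tag{3.5}$$

Let $w\in\partial G(y)$ and $\|h\|\le\delta_j$. Using a subgradient at $y-h$, we find
$$0\le D_G(y-h)\le D_G(y)-\langle w-w^*,h\rangle+\delta_j\rho_j .$$
Maximizing over $h$ gives

$$\|w-w^*\|\le\rho_j+D_G(y)/\delta_j . \tag{3.6}$$

We argue by downward induction on $j$. At the start, $\|Tf^*\|\le\delta_m$ gives $\|z_m-w^*\|\le\rho_m$. Assume now that $\|z_j-w^*\|\le6\rho_j$.

The point $(f^*,w^*)$ lies in $\Omega_j$, and $\ell_i(f^*,w^*)\ge-\varepsilon_j$ for all $i$ by (3.5). If $\ell_i$ was created at $c_i$ in stage $j'>j$, and $\ell_i(\zeta)\ge-\varepsilon_j$, then
$$\ell_i(\zeta)-\beta_i\ge\varepsilon_{j'}-\ell_i(c_i).$$
By (2.5) and monotonicity in $j$, this implies (3.1) for stage $j$. The inherited list is therefore admissible.

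Suppose that the stage stops. Average (3.5) and maximize over $\|v-w^*\|\le\rho_j$. All these points $(f^*,v)$ lie in $\Omega_j$, so

$$\sum\theta_i\big(D_J(f_i)+D_G(y_i)\big)+\rho_j\|T\bar f-\bar y\|\le2\varepsilon_j . \tag{3.7}$$

Averaging (3.6) now gives $\|\bar w-w^*\|\le3\rho_j$. For $j\ge1$ this is at most $6\rho_{j-1}$, which continues the induction.

By (3.6) and (3.7), the subgradients of $G$ at $\bar y$ lie within $3\rho_j$ of $w^*$. Since $\|T\bar f-\bar y\|\le2\delta_j$, those at $T\bar f$ lie within $5\rho_j$ of $w^*$. Hence
$$D_J(\bar f)+D_G(T\bar f)\le D_J(\bar f)+D_G(\bar y)+5\rho_j\|T\bar f-\bar y\|\le10\varepsilon_j .\qquad■$$

Next we bound the potential that is lost between two stages.

**Lemma 3.3** *Let $\Theta$ be the potential used for the last step of stage $j$, and $\Theta'$ the one used for the first step of stage $j-1$. With $k_j=\#\{k:\sigma_k>\lambda_j\}$,*
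$$\Theta\le\Theta'+65N_j+15k_j .$$

*Proof.* Let $\zeta$ be a witness before the last step of stage $j$. For the functions then in the list, put $a_i=M_j\nabla\ell_i$ and $b_i=\ell_i(\zeta)-\beta_i$. By (3.1), $b_i\ge\varepsilon_j$. Their levels in stage $j-1$ are therefore at least $\beta_i-2b_i$.

Let $(\gamma',E')$ attain $\Theta'$, and put
$$c'=o_{j-1}+M_{j-1}\gamma',\qquad c=\tfrac{11}{12}\zeta+\tfrac1{12}c' .$$
Then $\ell_i(c')\ge\beta_i-2b_i+\|E'Q_ja_i\|$. Since $b_i\ge2\|B_ja_i\|$, we get
$$\ell_i(c)-\beta_i\ge\tfrac34b_i+\tfrac1{12}\|E'Q_ja_i\|\ge|a_i|,$$
where
$$|x|^2:=\tfrac94\|B_jx\|^2+\tfrac1{144}\|E'Q_jx\|^2 .$$
We apply Lemma 2.2 to this norm and to $\gamma=M_j^{-1}(c-o_j)$.

By (2.8), $\mu_k(|\cdot|)\ge1$ for $k>2k_j$. By (3.4), $\mu_k(|\cdot|)\ge\mu_k(\|E'\cdot\|)/36$ for every $k$. So (2.7) gives
$$\sum_k\varphi_0\big(\mu_k(|\cdot|)\big)\le\operatorname{tr}\varphi(E')+4k_j\ln36\le\operatorname{tr}\varphi(E')+15k_j .$$

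Lemma 3.2 gives $\|z_{j-1}-z_j\|\le9\rho_j$. Consequently,
$$\|\gamma\|\le\tfrac1{12}\|\gamma'\|+\big(\tfrac9{12}+\tfrac{11}{12}\sqrt{50}\big)\sqrt{N_j}\le\tfrac1{12}\|\gamma'\|+8\sqrt{N_j}.$$
By Cauchy–Schwarz, $\|\gamma\|^2\le\|\gamma'\|^2+65N_j$. ■

*Proof of Theorem 3.2.* By Lemma 3.2, every completed run has the required accuracy. We show that a run with $N\ge2\mathcal N(\delta)$ is completed.

For such an $N$ we have $\lambda_0=N\delta/R\ge2e_N(T)$. Since $e_N(T)\ge2^{-N-1}$, it follows that $R/\delta\le N2^N\le4^N$. Thus $m\le2N$.

A singular number $\sigma_k>\lambda_0$ is counted in at most $2\log_2(2\sigma_k/\lambda_0)$ of the numbers $k_j$. By (2.3) with $t=\lambda_0/2$, we obtain $\sum_jk_j\le2N$. Also, (3.2) gives $\Theta\le50N_j+3N$ throughout stage $j$.

Suppose that the run has made $n$ steps. At least $n-m-1$ of them are not the first of their stage. Adding the increases from Lemma 3.1 and allowing for the losses from Lemma 3.3, we find
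$$\frac{n-m-1}{16}\le3N+65\sum_jN_j+15\sum_jk_j\le256N .$$
Hence $n<4100N$, and the run is not abandoned.

The last parameter tried is less than $4\mathcal N(\delta)$. All runs together therefore make at most $4100\cdot8\,\mathcal N(\delta)$ steps. ■

## 4 A matching lower bound for every ill-posed operator

In this section a *method* is any deterministic rule that knows $T$, $G$ and $R$, asks for $P_C$ at $n$ adaptively chosen points, and returns a vector $\hat f$. No other restriction is placed on it. By Example 1, this covers $n$ shrinkage steps with arbitrary step sizes.

**Theorem 4.1** *Let $\|T\|\le1$, and suppose that the range of $T$ is not closed. Let $R>0$, let $n\ge\max\{1,\log_2(\sigma_1/\sigma_3)\}$ be an integer, and put*
$$r=\frac{e_{14n}(T)\,R}{3000\,n}.$$
*Let $\vartheta:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\vartheta(0)=0$. Then there are $g,b\in\mathcal K$ such that the following holds for $G(y)=\vartheta(\|y-g\|)+\langle b,y\rangle$.*

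*For every method with $n$ projections there is a bounded, symmetric, closed convex set $C$ with nonempty interior such that $\mathcal F=G\circ T+J_C$ has minimizers, all of norm at most $R$, and*
$$\mathcal F(\hat f)-\min\mathcal F>\tfrac12\vartheta(r).$$

For $\vartheta(t)=t^2$, the linear term only shifts the data and adds a constant. In that case $\mathcal F$ has the form (1.1), with a penalty that is an equivalent norm.

After rescaling $f$ and $\vartheta$, we may assume that $R=12\sqrt n$. With $e=e_{14n}(T)$, this gives $r=e/(250\sqrt n)$. Put $\tau=e/4$. We construct $C$ while the method runs.

**The directions.** The operator $T$ has infinite rank. Diagonalizing the compression of $T^*T$ to a large enough finite-dimensional subspace, we find orthonormal vectors $\phi_1,\dots,\phi_{n+3}$ with orthogonal images. We can arrange that $s_i=\|T\phi_i\|$ is nonincreasing and $s_i\ge\sigma_i/2$.

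Since the range is not closed, the spectral subspace of $T^*T$ for any neighborhood of $0$ has infinite dimension. So there is an infinite-dimensional subspace $Z$, orthogonal to all $\phi_i$ and $T^*T\phi_i$, with $\|T|_Z\|\le r/(20\sqrt n)$.

**The candidates.** Each index $i\in\{3,\dots,n+3\}$ has a depth $l_i$ and an interval $I_i=[c_i-4^{-l_i},c_i+4^{-l_i}]$. Initially $l_i=c_i=0$. Call $i$ *open* if $s_i16^{-l_i}\ge\tau$, and put
$$U_i=4^{-l_i}\Big(\phi_i-c_i\frac{s_i}{s_2}\phi_2\Big),\qquad V_i=4^{-2l_i-1}\frac{s_i}{s_2}\phi_2 .$$
The *candidates* are $-\phi_2$ and the vectors $V_i\pm U_i$ with $i$ open.

Choosing $-\phi_2$ changes nothing. Choosing $V_i\pm U_i$ replaces $c_i$ by $c_i\mp3\cdot4^{-l_i-1}$, and then raises $l_i$ by one. The intervals are nested, and every candidate has norm at most $\sqrt2$.

**Lemma 4.1** *Let $p_1,\dots,p_n$ be any successive choices, and let $\mathcal A_m$ be the set of candidates from which $p_m$ is chosen.*

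*(i) The sets $\operatorname{conv}\mathcal A_m$, $m\le n$, decrease and contain $0$.*

*(ii) There is $\chi\in\operatorname{span}\{T\phi_2,\dots,T\phi_{n+3}\}$ with $\|\chi\|\le\sqrt{3n}$ and $\langle\chi,Tp_m\rangle\le-\tau/4$ for all $m\le n$.*

*Proof.* We first show that some index is open before each choice. If $\sigma_{n+3}\ge2\tau$, then $n+1$ indices are open initially, and this is clear.

Otherwise let $\Sigma=\sum_{i=3}^{n+3}\log_2^+(\sigma_i/2\tau)$. Since $2\tau<e$, (2.3) and the assumption on $n$ give
$$14n<\sum_k\log_2^+(\sigma_k/2\tau)\le3\Sigma+2n .$$
Closing all indices takes at least $\sum_{i=3}^{n+3}\log_{16}^+(s_i/\tau)\ge\Sigma/4>n$ choices, as required.

For an open index $i$ we have $-\phi_2=-\kappa V_i$ with $\kappa\ge4$. So $\operatorname{conv}\mathcal A_m$ contains the triangle with vertices $V_i\pm U_i$ and $-4V_i$. This triangle contains every $aU_i+a'V_i$ with $|a|\le\frac14$ and $|a'|\le1$, and in particular $0$. An update replaces $U_i$ by $\frac14U_i\pm\frac34V_i$, and $V_i$ by $V_i/16$. The new candidates thus lie in the triangle, which proves (i).

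For (ii), take $\xi_i$ in the final interval $I_i$ and set
$$\chi=T\phi_2/s_2+\sum_{i\ge3}\xi_iT\phi_i/s_i .$$
Then $\|\chi\|^2\le n+2\le3n$. If $V_i\pm U_i$ was chosen at depth $l$ and midpoint $c$, then
$$\langle\chi,T(V_i\pm U_i)\rangle=4^{-l}s_i\big(4^{-l-1}\pm(\xi_i-c)\big)\le-\tfrac14s_i16^{-l}\le-\tau/4 .$$
Finally, $\langle\chi,-T\phi_2\rangle=-s_2\le-\tau$, because some index is open initially. ■

**The answers.** We build sets $C_0\supset\dots\supset C_{n+1}$, starting from the unit ball $C_0$. In the end $C=\alpha C_{n+1}$, where $\alpha$ is fixed in advance. We may therefore regard the questions as requests for projections onto $C_{n+1}$.

Given the $m$-th question $x_m$, choose a unit vector $d_m\in Z$ orthogonal to $x_1,\dots,x_m$, to all earlier answers, and to $d_1,\dots,d_{m-1}$. Define
$$v_m(p)=8\phi_1+p+4(d_1+\dots+d_{m-1})+2d_m,$$
$$C_m(p)=\{h\in C_{m-1}:\ |\langle h,v_m(p)\rangle|\le2\}.$$
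Choose $p_m\in\mathcal A_m$ to *maximize* $\operatorname{dist}(x_m,C_m(p))$. Set $v_m=v_m(p_m)$ and $C_m=C_m(p_m)$, and answer $h_m=P_{C_m}x_m$.

When the method returns $\hat f$, define $d_{n+1}$, $v_{n+1}$ and $C_{n+1}$ in the same way, with $x_{n+1}=\hat f$ and $p_{n+1}=0$. All $v_m$ have norm at most $10\sqrt n$. Hence $C_{n+1}$ contains a ball around $0$.

**Lemma 4.2** *The answers are consistent: $h_m=P_{C_{n+1}}x_m$ for all $m\le n$.*

*Proof.* Write $x=x_m$ and $h=h_m$. Since $C_{n+1}\subset C_m$, it suffices to show that $h\in C_{n+1}$. For $m'>m$ we have
$$\langle h,v_{m'}\rangle=\langle h,v_m(p_{m'})+2d_m\rangle,$$
and $p_{m'}\in\operatorname{conv}\mathcal A_m$ by Lemma 4.1. So it is enough to prove

$$|\langle h,v_m(p)+2d_m\rangle|\le2\qquad\text{for all }p\in\mathcal A_m . \tag{4.1}$$

The optimality conditions for the projection read
$$x-h=\nu h+\sum_{i\le m}\theta_iv_i,\qquad\nu\ge0,\quad\nu(1-\|h\|)=0,\quad\theta_i\langle h,v_i\rangle=2|\theta_i| .$$
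Put $\theta=\theta_m$. Pairing with $d_m$ gives $\langle h,d_m\rangle=-2\theta/(1+\nu)$.

Fix $p\in\mathcal A_m$, and let $\pi=p-p_m$ and $h'=P_{C_m(p)}x$. Then $\|\pi\|^2\le8$. Since $h'\in C_m(p)$, we have $\theta_i\langle v_i,h-h'\rangle\ge0$ for $i<m$, and
$$2\nu\langle h,h-h'\rangle\ge\nu\|h-h'\|^2,\qquad\theta\langle v_m,h-h'\rangle\ge\theta\langle\pi,h'\rangle .$$
The maximal choice of $p_m$ therefore gives

$$\begin{aligned}0\ge\|x-h'\|^2-\|x-h\|^2&\ge(1+\nu)\|h-h'\|^2+2\theta\langle\pi,h'\rangle\\&\ge2\theta\langle\pi,h\rangle-\frac{8\theta^2}{1+\nu}=2\theta\langle h,\pi+2d_m\rangle .\end{aligned}$$

If $\theta=0$, the first line shows that $h=h'\in C_m(p)$. Since $\langle h,d_m\rangle=0$ in this case, (4.1) follows.

If $\theta\ne0$, then $\langle h,v_m\rangle=2\operatorname{sign}\theta$. The number $\langle h,\pi+2d_m\rangle$ vanishes or has the opposite sign, and its absolute value is at most $\sqrt{12}<4$. Adding the two gives (4.1). ■

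*Proof of Theorem 4.1.* Before the method starts, fix
$$w^\circ=\frac{T\phi_1}{4s_1^2},\qquad\alpha=\frac{10\sqrt n\,\vartheta(r)}r,\qquad g=8T\phi_1,\qquad b=-\alpha w^\circ .$$
Let $C=\alpha C_{n+1}$. By Lemma 4.2, the method returns $\hat f$ for this set. With $h^\circ=T^*w^\circ$ we have
$$\mathcal F(f)=\vartheta(\|Tf-g\|)+\alpha\Psi(f),\qquad\Psi(f)=J_{C_{n+1}}(f)-\langle h^\circ,f\rangle .$$

We have $\|h^\circ\|\le\frac12$ and $\langle h^\circ,v_m\rangle=2$ for every $m$. Hence $\Psi(v_{n+1})=0$. Since $\|Tv_{n+1}-g\|\le r/2$, it follows that
$$\inf\mathcal F\le\vartheta(r/2)\le\tfrac12\vartheta(r).$$

Let $K$ be the closed convex cone generated by $v_1,\dots,v_{n+1}$. If $d$ lies in the polar cone of $K$ and $\|d\|\le1$, then $h^\circ+d/(10\sqrt n)\in C_{n+1}$. Maximizing over such $d$ gives
$$\Psi(f)\ge\operatorname{dist}(f,K)/(10\sqrt n).$$

Now let $\mathcal F(f)\le\vartheta(r)$. Then $\|Tf-g\|\le r$, and $\|f-f'\|\le r$ for some $f'=\sum t_mv_m$ with $t_m\ge0$. Thus $\|Tf'-g\|\le2r$. Pairing this difference with $T\phi_1/s_1$ and with $\chi$, we obtain
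$$\Big|\sum_{m\le n+1}t_m-1\Big|\le\frac r{4s_1}\le\frac1{500},\qquad\sum_{m\le n}t_m\le\frac{8r\sqrt{3n}}\tau<\frac14 .$$
Therefore $\|f\|\le12\sqrt n=R$ and $t_{n+1}\ge\frac12$. The latter implies $\langle f,d_{n+1}\rangle\ge1-r>0$.

The sublevel set $\{\mathcal F\le\vartheta(r)\}$ is thus nonempty and contained in the ball of radius $R$. So minimizers exist and lie in this ball. The sublevel set does not contain $\hat f$, because $\hat f\perp d_{n+1}$. ■

**Corollary 4.1** *Let $T$ have non-closed range and $\frac12\le\|T\|\le1$. Fix $R>0$ and a modulus $\omega$. Consider all problems (1.3) in which $G$ has modulus $\omega$ and some minimizer has norm at most $R$. Let $\operatorname{comp}(\delta)$ be the least number of proximal evaluations of $J$ with which a deterministic method reaches accuracy $10\,\delta\omega(\delta)$ on all these problems. Then, for all sufficiently small $\delta$,*
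$$\frac{\mathcal N(\delta)}{240000}\le\operatorname{comp}(\delta)\le33000\,\mathcal N(\delta).$$
*For $\omega(t)=2t$, the same bounds hold on the subclass of least squares problems (1.1) whose penalty is an equivalent norm.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, let $n_0=1+\lceil\log_2(\sigma_1/\sigma_3)\rceil$ and $n=\max\{\operatorname{comp}(\delta),n_0\}$. Apply Theorem 4.1 with
$$\vartheta'(t)=\frac{\omega(r)}{2r}\min\{t,r\}.$$
Up to an additive constant, $\nabla G(y)$ is $\omega(r)/2r$ times the projection of $y-g$ onto the ball of radius $r$. Over a distance $t$ it changes by at most $\frac{\omega(r)}{2r}\min\{t,2r\}$. This is at most $\omega(t)$, by monotonicity for $t\ge r$ and by the doubling condition for $t<r$.

The theorem gives $r\omega(r)/8<10\,\delta\omega(\delta)$, hence $r<80\delta$. For least squares, the choice $\vartheta(t)=t^2$ gives the same conclusion. By (1.4), $\mathcal N(\delta)\le240000\,n$. Since $\mathcal N(\delta)\to\infty$ as $\delta\to0$, we have $n=\operatorname{comp}(\delta)$ for small $\delta$. ■

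## 5 Illustrations

In the following examples $T$ is normalized as in Theorem 3.2, and the implied constants may depend on $T$.

*Example 3 (finite smoothing).* Let $\sigma_k\asymp k^{-s}$ with $s>0$. Then (2.2) gives $e_n(T)\asymp n^{-s}$, and so $\mathcal N(\delta)\asymp(R/\delta)^{1/(1+s)}$ as $\delta\to0$. The optimal worst-case error after $n$ steps has order $n^{-2-2s}$ for least squares and $n^{-1-s}$ for Lipschitz discrepancies. The first is the order of the classical estimate for conjugate gradients without a constraint.

The cartoon and texture model of [OSV03], treated in Section 4 of [DTV06], has $T=(-\Delta)^{-1/2}$ on functions of mean zero on a square. Here $s=\frac12$, and the error is $O(n^{-3})$.

*Example 4 (Gaussian blur).* On the two-dimensional torus let $\widehat{Tf}(\mathbf k)=e^{-\kappa|\mathbf k|^2}\hat f(\mathbf k)$ with $\kappa>0$. The sum in (2.3) has order $\log^2(1/t)$ as $t\to0$. Hence $\mathcal N(\delta)\asymp\log^2(R/\delta)$, and the optimal least squares error after $n$ steps is $R^2\exp(-\Theta(\sqrt n))$.

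For a BV penalty this gives an algebraic rate for the image itself. Let $u=\bar f-f^*$ and $\delta\le1$. Then $\|Tu\|^2\le\mathcal F(\bar f)-\mathcal F(f^*)\le20\delta^2$, and $|u|_{BV}$ is bounded in terms of the data and the weight of the penalty. Convolution with a product Jackson kernel of degree $L$ yields
$$\|u\|_{L^1}\lesssim L^{-1}|u|_{BV}+e^{2\kappa L^2}\|Tu\| .$$
Take $L$ to be a small multiple of $\sqrt{\log(1/\delta)}$. Then $n$ steps give $\|\bar f-f^*\|_{L^1}=O(n^{-1/4})$.

*Example 5 (the discrepancy principle).* Let $f^\dagger$ lie in a closed convex set $K$, with $\|f^\dagger\|\le R$ and $\|g-Tf^\dagger\|\le\delta$. Apply Theorem 3.1 to the indicator function of $K$ and to $G(y)=\|g-y\|$, with $\rho=1$ and $\eta=0$. After $O(\mathcal N(\delta))$ projections onto $K$, it returns $\bar f\in K$ with $\|g-T\bar f\|\le2\delta$.

**Remark** Composing $T$ with orthogonal projections does not increase any $\sigma_k$. The step counts are therefore uniform over Galerkin discretizations that keep $\|T\|\ge\frac12$ and the bound $R$.

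**Remark** Stable schemes with fixed coefficients cannot achieve these gains. Let $T$ be compact of infinite rank, $J=0$ and $g=RT\phi$, where $\phi$ is a unit singular vector for $\sigma_k$. After $n$ steps of such a scheme, the residual has norm $R\sigma_k|q_n(\sigma_k^2)|$. Here $q_n$ is a polynomial of degree at most $n$ with $q_n(0)=1$, and stability means $|q_n|\le1$ on $[0,1]$. Markov's inequality gives $q_n(\sigma_k^2)\ge\frac12$ for $n=\lfloor1/(2\sigma_k)\rfloor$. The worst-case least squares error is thus at least $R^2/(16(n+1)^2)$ for infinitely many $n$, however fast the $\sigma_k$ decay.

## 6 Conclusion

For every ill-posed operator and every modulus of the discrepancy, the number of shrinkage steps that a deterministic method needs under a general convex constraint is $\mathcal N(\delta)$, up to absolute constants, once $\delta$ is small. The decay of the singular values, which makes the inverse problem unstable, also makes the penalized problem cheaper to solve.

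Two limitations should be kept in mind. First, the lower bound is a worst case over constraints and concerns deterministic methods; a particular constraint such as BV may allow a faster scheme. Second, our constants are large, the auxiliary programs are assumed to be solved exactly, and we have not tested the iteration numerically. We do not know whether an explicit update formula can replace the center (2.6) without losing the rate.
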